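# Iterated Rounding for Monotone and Non-monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for constrained submodular maximization optimize the *extension by expectation* $F$ of the objective $f$ and then round. Kulik, Shachnai and Tamir showed that under a fixed number of knapsack constraints the rounding is almost free. For linear objectives, *iterated rounding* handles a much wider range of constraints, but its analysis depends on linearity.

In this paper we extend iterated rounding to submodular objectives. Suppose that a rounding scheme has *slack* $\delta$: whenever $k$ entries are fractional, it leaves at least $\delta k$ dimensions free. We implement any such scheme in expected polynomial time, with all of its guarantees unchanged, so that $E[f(S)]\ge \frac{\delta}{8}F(x)$ for every non-negative monotone submodular $f$. The factor is optimal up to a constant, can be replaced by one that tends to $1$ as $\delta\to1$, and comes with exponential lower tail bounds. A similar bound holds for non-monotone functions if elements may be discarded. This gives constant-factor approximations for submodular maximization over spanning trees that exceed their degree bounds by at most $2$, and over fair independent sets that miss their quotas by at most $1$. We also show that a distribution that is $\eta$-spectrally independent under all external fields retains an $\Omega(1/\eta)$ fraction of $F$, which is again optimal.

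## 1 Introduction

A function $f$ on the subsets of a finite universe $U$ is *submodular* if

$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad\text{for all }S,T\subseteq U,$$

and *monotone* if adding elements never decreases it. Coverage functions and matroid rank functions have both properties. Cut functions are submodular but not monotone. For $x\in[0,1]^U$, the *extension by expectation*, or multilinear extension, is $F(x)=E[f(R)]$, where $R$ contains each element $i$ independently with probability $x_i$.

For monotone $f$, one can maximize $F$ to within a factor of $1-e^{-1}-\varepsilon$ over any polytope that admits linear optimization [CCPV11]. We study the step that follows: turning $x$ into a set that respects the constraints and has value comparable to $F(x)$.

For a matroid constraint, Calinescu et al. [CCPV11] showed that the pipage rounding of Ageev and Sviridenko [AS04] loses nothing. Chekuri, Vondrák and Zenklusen [CVZ10] added a lower tail bound for $f$. Their method controls further constraints by concentration, which costs a factor of $O(\log n/\log\log n)$ for the degrees of a spanning tree. Contention resolution schemes [CVZ14] give constant factors for many down-closed constraints. They work by discarding elements, so they do not enforce equalities or connectivity.

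Kulik, Shachnai and Tamir [KST11] proved that under $d=O(1)$ knapsack constraints an $\alpha$-approximation for the continuous problem gives an $(\alpha-\varepsilon)$-approximation for the discrete one. Two features of their proof motivate our work. Their probabilistic theorem controls the costs by a variance bound, whereas the value $F(x)$ comes from fully independent sampling. Their derandomization moves $x$ inside the kernel of the cost matrix, but only along directions $e_i-e_j$, where $F$ is convex. To make such directions exist, they first round the costs.

For a linear objective, every direction in the kernel is acceptable. This is the basis of iterated rounding, which keeps some constraints fixed, moves in their kernel, and releases a constraint once it can no longer be violated by much. The method underlies the Beck–Fiala theorem [BF81], scheduling on unrelated machines [LST90], and degree-bounded spanning trees and matroid bases [SL07, KLS12]. Bansal [Ba19] showed that any such scheme with slack can be run as a random walk under which all *linear* functions are concentrated.

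A submodular objective, however, may be strictly concave in every available direction. Bounding the covariance of the output does not help either, as the following variant of an example of Dughmi, Kalayci and Patel [DKP24] shows. Let $p$ be a prime, let $U=\mathbb F_p\times\mathbb F_p^{\,p}$, and let $f$ be the linear rank of the second components. For uniform vectors $u,w$, take $S=\{(j,u+jw):j\in\mathbb F_p\}$. No two elements are positively correlated, yet $f(S)\le2$, while an independent sample with the same marginals has expected rank $\Omega(p)$. We show that a covariance bound does suffice if it holds at every step of the rounding.

### 1.1 Our Results

Our main result (Theorem 2.4) is an implementation of any iterated rounding scheme with slack $\delta$. It never queries $f$, preserves the marginals, and keeps every guarantee of the scheme. Its output satisfies

$$E[f(S)]\ \ge\ \max\Big\{\frac{\delta}{8},\ 1-5(1-\delta)^{1/3}\Big\}\,F(x)$$

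for all non-negative monotone submodular $f$, with exponential lower tails. For non-monotone $f$, a random half of $S$ has expected value at least $\frac{\delta}{32}F(x)$ (Theorem 2.5). In general no factor above $2\delta$ is possible, even with full knowledge of $f$ and unlimited time (Theorem 3.1).

The counting arguments developed for linear objectives now apply to monotone submodular ones. We obtain the following (Theorem 2.7).

- A constant-factor approximation over degree-bounded spanning trees, exceeding each bound by at most $2$.
- An $\Omega(1/\Delta)$-approximation over matroid bases with lower and upper bounds on sets, where each element lies in at most $\Delta$ sets. The violation is $2\Delta-1$, the same as in [KLS12] for linear objectives.
- A constant-factor approximation for fair matroid maximization, respecting all upper bounds and missing each lower bound by at most $1$.
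- An $\Omega(\zeta)$-approximation over complete schedules on unrelated machines, with makespan $2+\zeta$ times the target.

To our knowledge, these guarantees were not previously known for submodular objectives.

Two further results concern how much of $F$ a correlated distribution retains. For every $0/1$ polytope we determine the exact factor achievable by marginal-preserving rounding. It is $1/\ell$, where $\ell$ is the largest number of elements gained along an edge (Theorem 3.2). We also prove that $E[f(S)]\ge F(x)/(26\eta)$ whenever the law of $S$ is $\eta$-spectrally independent under all external fields (Theorem 4.1).

### 1.2 Recent Developments

Qiu and Singla [QS22] proved $E[f(S)]\ge F(x)$ for a broad class of negatively dependent distributions. Our results allow positive correlations.

For fair matroid maximization, El Halabi et al. [EFNTT23] obtained a constant factor while meeting only $\lfloor \ell/2\rfloor$ of each lower bound $\ell$. Mahabadi, Sarkar and Tarnawski [MST26] obtained a factor of $0.499\varepsilon$ while meeting $(1-\varepsilon)\ell$ in expectation. Our bound of $\ell-1$ holds for all groups with probability one. When no violation is allowed, the continuous relaxation has a polynomial integrality gap [ETNV24]. That exact version was recently studied by Chekuri et al. [CRSVZ26].

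## 2 Rounding with Submodular Objectives

### 2.1 Preliminaries

**Notation.** Let $n=|U|$. Throughout, $f$ is non-negative and submodular. We write $f_T(i)=f(T+i)-f(T)$, and $M>0$ denotes any upper bound on $\max_i f_\emptyset(i)$. Subscripts of $F$ denote partial derivatives. Appendix A collects the elementary facts about $F$ that we use.

Following [Ba19], an *iterated rounding scheme with slack $\delta$* consists of a polytope $P\subseteq[0,1]^U$ and a rule. The rule sees the points visited so far. If the current point $y\in P$ has $k\ge1$ fractional entries, it returns a subspace $W$ of dimension at least $\delta k$, parallel to the minimal face of $P$ containing $y$. In particular, $W$ is supported on the fractional entries. The next point may be any point of $(y+W)\cap P$.

A set $S$ is an *outcome* from $x$ if $1_S$ can be reached from $x$ in this way. A *guarantee* of the scheme is a property of all its outcomes. We assume that $P$ is rational with a polynomial-time separation oracle, and that the rule runs in polynomial time and returns bases of polynomial bit length.

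A positive semidefinite matrix $V$ is *$\eta$-sub-isotropic* if $V\preceq\eta\operatorname{diag}(V)$. This property is preserved by passing to a principal submatrix, and by $V\mapsto DVD$ for diagonal $D$. On the indices with $V_{ii}>0$, let $\rho_{ij}=V_{ij}/\sqrt{V_{ii}V_{jj}}$. Then $0\preceq\rho\preceq\eta I$, so $\rho^2\preceq\eta\rho$. Comparing diagonal entries gives

$$\sum_{j\ne i}\rho_{ij}^2\le\eta-1. \tag{1}$$

An *$(\eta,\gamma)$-walk* from $x$ is a martingale in $[0,1]^U$ that starts at $x$ and almost surely stops at a vertex $1_S$. Each increment $\xi$ must satisfy $\|\xi\|_1\le\gamma$ and have an $\eta$-sub-isotropic covariance matrix, conditioned on the past.

**Overview.** We construct a function $\Phi$ that is comparable to $F$ and is a submartingale along every such walk.

First we average $F$ along the ray to the origin. After this, the interactions of an element with all the others are bounded, in a weighted $\ell_2$ norm, by its own marginal value. By (1), the loss from correlated moves can then be charged to single coordinates. Next we apply a convex change of variable in each coordinate, whose second-order gain pays this charge. Finally, we show how to run any scheme with slack as such a walk.

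Averages along a ray appear, for a different purpose, in the local search of Filmus and Ward [FW14]. Analyzing a rounding through a function that the algorithm never evaluates follows [HO14, Ba19].

### 2.2 A Probabilistic Theorem

**Theorem 2.1.** *Let $\eta\ge1$, $q\ge2$ and $\varepsilon\in(0,1/2)$. For $\lambda\in[0,1]$, define*

$$J_\lambda=\int_0^1\exp\Big(-2\sqrt{q(\eta-1)}\,\arcsin\sqrt z-\lambda\eta z\Big)\,dz,\qquad R_\lambda=\Big(1-\frac1q\Big)(J_\lambda-6\varepsilon).$$

*There is $\gamma>0$, with $1/\gamma$ polynomial in $n,q,\eta,1/\varepsilon$, such that the end $S$ of any $(\eta,\gamma)$-walk from $x$ satisfies, for every monotone $f$ and every $\lambda\in(0,1]$,*

$$E[f(S)]\ge R_0F(x),\qquad E\big[e^{-\lambda f(S)/M}\big]\le e^{-\lambda R_\lambda F(x)/M}.$$

**Proof.** Fix $\lambda\in[0,1]$ and scale $f$ so that $M=1$. If $f_\emptyset(i)=0$, then $f$ does not depend on $i$, and we delete that coordinate from the walk. Define

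$$G(z)=(q-1)\int_0^1t^{q-2}F(tz)\,dt .$$

Since $tF(z)\le F(tz)\le F(z)$, we have $(1-1/q)F\le G\le F$. Let

$$g_i=\partial_iG=(q-1)\int_0^1t^{q-1}F_i(tz)\,dt,\qquad h_{ij}=-\partial_i\partial_jG=(q-1)\int_0^1t^{q}\,|F_{ij}(tz)|\,dt .$$

Then $0\le g_i\le1$, $h_{ij}=h_{ji}\ge0$ and $h_{ii}=0$. On $[0,1-\varepsilon]^U$ we have $g_i>0$, and Lemma A.1 gives

$$h_{ij}\le\frac{\min\{g_i,g_j\}}{\varepsilon},\qquad|\partial_lh_{ij}|\le\frac{\min\{g_i,g_j\}}{\varepsilon^2}. \tag{2}$$

The next bound is the reason for passing from $F$ to $G$. It does not depend on $n$.

**Claim 2.1.** *For every $z\in[0,1]^U$ and every $i$, we have $\sum_jz_j(1-z_j)h_{ij}^2\le q\,g_i^2$.*

**Proof.** Integration by parts gives

$$\sum_jz_jh_{ij}=-(q-1)\int_0^1t^q\,\frac{d}{dt}F_i(tz)\,dt=q\,g_i-(q-1)F_i(z)\le q\,g_i .$$

By Lemma A.1, $(1-z_j)|F_{ij}(tz)|\le(1-tz_j)|F_{ij}(tz)|\le F_i(tz)$. Hence $(1-z_j)h_{ij}\le g_i$ for every $j$. The two bounds together prove the claim. $\square$

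Set

$$\kappa=\frac{\varepsilon^4}{n\eta},\qquad\sigma(u)=\sqrt{u(1-u)+\kappa},\qquad c=\sqrt{q(\eta-1)}+\varepsilon .$$

The term $\kappa$ keeps the derivatives below bounded.

**Claim 2.2.** *For every $z\in[0,1-\varepsilon]^U$ and every $\eta$-sub-isotropic matrix $C$,*

$$\sum_{i,j}C_{ij}h_{ij}\le c\sum_i\frac{C_{ii}\,g_i}{\sigma(z_i)} .$$

**Proof.** Write $\sigma_i=\sigma(z_i)$. Rows with $C_{ii}=0$ vanish and may be ignored. Let $\rho$ be the correlation matrix of $C$. By the AM–GM inequality,

$$C_{ij}\le\frac{|\rho_{ij}|}{2}\Big(C_{ii}\frac{\sigma_j}{\sigma_i}+C_{jj}\frac{\sigma_i}{\sigma_j}\Big).$$

Since $h$ is symmetric and non-negative with zero diagonal,

$$\sum_{i,j}C_{ij}h_{ij}\le\sum_i\frac{C_{ii}}{\sigma_i}\sum_{j\ne i}|\rho_{ij}|\,\sigma_jh_{ij}.$$

Claim 2.1 and (2) give $\sum_j\sigma_j^2h_{ij}^2\le(q+\varepsilon^2/\eta)g_i^2$. By Cauchy–Schwarz and (1), the inner sum is at most $\sqrt{(\eta-1)(q+\varepsilon^2/\eta)}\;g_i\le c\,g_i$. $\square$

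We now define the change of variable. For $u\in[0,1]$, let

$$b(u)=\frac{c}{\sigma(u)}+\lambda\eta+\varepsilon,\qquad\Lambda(u)=\int_0^ub(v)\,dv .$$

Let $\tau$ be the largest number in $[0,1-\varepsilon]$ with $e^{-\Lambda(\tau)}\ge\varepsilon$, and let $K=\int_0^\tau e^{-\Lambda}\in(0,1)$. Define the increasing bijection $\theta:[0,1]\to[0,\tau]$ by $\int_0^{\theta(s)}e^{-\Lambda}=Ks$. Differentiating gives

$$\theta'=Ke^{\Lambda(\theta)}\in[K,1/\varepsilon],\qquad\theta''=b(\theta)\,(\theta')^2. \tag{3}$$

Let $\Phi(y)=G(\theta(y))$, where $\theta$ acts on each coordinate.

**Claim 2.3.** *$\Phi(1_S)\le f(S)$ for every $S\subseteq U$, and $\Phi(x)\ge R_\lambda F(x)$.*

**Proof.** By monotonicity, $G(\tau1_S)\le F(\tau 1_S)\le f(S)$. By (3), $\theta(x)\ge Kx$, so

$$\Phi(x)\ge(1-1/q)F(Kx)\ge(1-1/q)K\,F(x).$$

Either $\tau=1-\varepsilon$, or $e^{-\Lambda}\le\varepsilon$ on $[\tau,1]$. In both cases $K\ge\int_0^1e^{-\Lambda}-\varepsilon$. Since $\int_0^u dv/\sigma(v)\le2\arcsin\sqrt u\le\pi$,

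$$\Lambda(u)\le2\sqrt{q(\eta-1)}\arcsin\sqrt u+\lambda\eta u+(\pi+1)\varepsilon .$$

Therefore $K\ge J_\lambda-6\varepsilon$. $\square$

Let $\Psi=(1-e^{-\lambda\Phi})/\lambda$ if $\lambda>0$, and $\Psi=\Phi$ if $\lambda=0$.

**Claim 2.4.** *For a suitable $\gamma$ as in the theorem, independent of $f$ and $\lambda$, the function $\Psi$ is a submartingale along every $(\eta,\gamma)$-walk.*

**Proof.** At a point $y$, write $\theta_i'=\theta'(y_i)$ and $b_i=b(\theta(y_i))$, and evaluate $g$ and $h$ at $z=\theta(y)$. By (3), the Hessian of $\Psi$ is

$$H_{ij}(y)=e^{-\lambda\Phi}\,\theta_i'\theta_j'\,\big(b_ig_i\mathbf 1_{i=j}-h_{ij}-\lambda g_ig_j\big).$$

Let $\xi$ be the increment of the walk from $y$, and let $V$ be its conditional covariance. The matrix $C_{ij}=\theta_i'\theta_j'V_{ij}$ is $\eta$-sub-isotropic, so $g^{\top}Cg\le\eta\sum_iC_{ii}g_i^2\le\eta\sum_iC_{ii}g_i$. Together with Claim 2.2 and the definition of $b$, this yields

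$$E[\xi^{\top}H(y)\xi]\ \ge\ \varepsilon\,e^{-\lambda\Phi}\sum_iC_{ii}g_i. \tag{4}$$

We show that this surplus covers the variation of $H$ during one step. Write $H_{ij}=\omega_{ij}N_{ij}$, where

$$\omega_{ij}=e^{-\lambda\Phi}\theta_i'\theta_j'\sqrt{g_ig_j},\qquad N_{ij}=b_i\mathbf 1_{i=j}-\frac{h_{ij}}{\sqrt{g_ig_j}}-\lambda\sqrt{g_ig_j}.$$

We have $b\le c\kappa^{-1/2}+\eta+1$ and $|b'|\le c\kappa^{-3/2}$. By (2) and (3), derivatives with respect to $y_l$ satisfy

$$|\partial_l\Phi|\le\varepsilon^{-1},\quad|\partial_l\ln\theta_i'|\le b_i\varepsilon^{-1},\quad|\partial_l\ln g_i|\le\varepsilon^{-2},\quad|\partial_lh_{ij}|\le\varepsilon^{-3}\sqrt{g_ig_j}.$$

Hence a single number $Q\ge1$, polynomial in $n,q,\eta,1/\varepsilon$, bounds $|N_{ij}|$, $|\partial_lN_{ij}|$ and $|\partial_l\ln\omega_{ij}|$ on the whole cube. In particular, $|\partial_lH_{ij}|\le2Q^2\omega_{ij}$.

Take $\gamma=\varepsilon/(6nQ^2)$. Within $\ell_1$-distance $\gamma$ of $y$, the function $\omega_{ij}$ is at most $3\omega_{ij}(y)$. So every $y'$ within this distance satisfies $|H_{ij}(y')-H_{ij}(y)|\le\frac{\varepsilon}{n}\omega_{ij}(y)$, and

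$$\big|\xi^{\top}(H(y')-H(y))\xi\big|\le\frac{\varepsilon}{n}e^{-\lambda\Phi}\Big(\sum_i\theta_i'\sqrt{g_i}\,|\xi_i|\Big)^2\le\varepsilon\,e^{-\lambda\Phi}\sum_i(\theta_i')^2g_i\,\xi_i^2 .$$

The expectation of the last expression is the right-hand side of (4). Since $E[\xi]=0$, Taylor's theorem gives $E[\Psi(y+\xi)]\ge\Psi(y)$. $\square$

As $\Psi$ is bounded, Claim 2.4 implies $E[\Psi(1_S)]\ge\Psi(x)$. Both assertions of the theorem now follow from Claim 2.3. $\square$

### 2.3 A Randomized Rounding Algorithm

Bansal and Garg [BG17] showed by semidefinite programming that every large subspace supports a sub-isotropic covariance. We need the matrix inequality to hold exactly, so we give a construction in rational arithmetic. It is a form of Forster's scaling [Fo02].

**Lemma 2.2.** *Let $W\subseteq\mathbb R^k$ be a rational subspace of dimension at least $\delta k>0$. Let $\eta>1/\delta$ and $\zeta=1-1/(\eta\delta)$. In time polynomial in the input length and $1/\zeta$, we can find a non-empty list of vectors $v_l\in W$ with $\|v_l\|_1=1$, and weights $w_l>0$, such that $\sum_lw_lv_lv_l^{\top}$ is $\eta$-sub-isotropic.*

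**Proof.** Let the columns of the integer $k\times m$ matrix $B$ be a basis of $W$. Let $p=m/k\ge\delta$, and let $r$ be the rank function of the rows of $B$.

By submodular minimization, we look for a set $T$ of rows with $r(T)<p|T|$. If one exists, we replace $W$ by $\{v\in W:v_T=0\}$ and delete the coordinates in $T$. The new dimension is $m-r(T)>p(k-|T|)$, so it is positive and $p$ increases. After fewer than $k$ repetitions no such $T$ exists. The vector $p\mathbf 1$ then lies in the base polytope of the row matroid.

For a positive diagonal matrix $D$, let

$$V=B(B^{\top}DB)^{-1}B^{\top},\qquad\Gamma(D)=\ln\det(B^{\top}DB)-p\sum_i\ln D_{ii}.$$

Some base $T$ has $\sum_{i\in T}\ln D_{ii}\ge p\sum_i\ln D_{ii}$. By the Cauchy–Binet formula and the integrality of $B$, it follows that $\Gamma(D)\ge0$.

Start with $D=I$. While some $i$ has $D_{ii}V_{ii}<(1-\zeta)p$, multiply $D_{ii}$ by $1+\zeta$. This multiplies the determinant by $1+\zeta D_{ii}V_{ii}$, so $\Gamma$ changes by at most

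$$p\big(\zeta(1-\zeta)-\ln(1+\zeta)\big)\le-p\zeta^2/2 .$$

The loop therefore ends after polynomially many steps, with $D_{ii}V_{ii}\ge1/\eta$ for all $i$. Since $D^{1/2}VD^{1/2}$ is an orthogonal projection, $V\preceq D^{-1}\preceq\eta\operatorname{diag}(V)$. A rational $LDL^{\top}$ factorization of $(B^{\top}DB)^{-1}$ gives the vectors and weights. $\square$

Consider the following version of the walk of [Ba19]. The probabilities in Step 3 ensure that shortening a move at the boundary does not distort the covariance.

**Randomized Rounding Algorithm**

**Input:** A scheme with slack $\delta$, a point $x\in P$, and parameters $\eta>1/\delta$ and $\gamma>0$.

Set $y=x$. Repeat the following steps until $y=1_S$ for some set $S$, and return $S$.

1. Obtain $W$ from the scheme, and compute $v_l,w_l$ by Lemma 2.2.
2. For each $l$, let $\gamma_l^{\pm}$ be the largest $s\le\gamma$ with $y\pm sv_l\in P$.
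3. Choose $l$ with probability proportional to $w_l/(\gamma_l^+\gamma_l^-)$.
4. Move to $y+\gamma_l^+v_l$ with probability $\gamma_l^-/(\gamma_l^++\gamma_l^-)$, and to $y-\gamma_l^-v_l$ otherwise.

**Lemma 2.3.** *The algorithm performs an $(\eta,\gamma)$-walk and returns an outcome of the scheme. The expected number of iterations is at most $2n+n^2/\gamma^2$.*

**Proof.** The numbers $\gamma_l^\pm$ are positive, because $y$ lies in the relative interior of its minimal face. Given $l$, the increment has mean zero and covariance $\gamma_l^+\gamma_l^-v_lv_l^{\top}$. Its overall covariance is thus a multiple of $\sum_lw_lv_lv_l^{\top}$. Every move is allowed by the scheme.

If the chosen $l$ has $\min\{\gamma_l^+,\gamma_l^-\}<\gamma$, then the dimension of the minimal face drops with probability at least $1/2$. This dimension never increases, so there are at most $2n$ such iterations in expectation. In any other iteration, the submartingale $\|y\|_2^2\in[0,n]$ grows in expectation by $\gamma^2\|v_l\|_2^2\ge\gamma^2/n$. There are at most $n^2/\gamma^2$ of these in expectation. $\square$

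The bound of Lemma 2.3 holds from every state, so the number of iterations has an exponential tail. Each iteration adds polynomially many bits to the common denominator of $y$. The expected running time is therefore polynomial. Choosing the parameters gives our main result.

**Theorem 2.4.** *For every iterated rounding scheme with slack $\delta\in(0,1)$, there is a randomized algorithm, with expected time polynomial in the input size, $1/\delta$ and $1/(1-\delta)$, that rounds any $x\in P$ to an outcome $S$ with $\Pr[i\in S]=x_i$ for all $i$. For every monotone $f$,*

$$E[f(S)]\ge\max\Big\{\frac\delta8,\ 1-5(1-\delta)^{1/3}\Big\}F(x).$$

*Moreover, for all $t\ge0$ and $u\in(0,1]$,*

$$\Pr\Big[f(S)\le\frac{\delta}{40}F(x)-tM\Big]\le e^{-t},$$

$$\Pr\Big[f(S)\le\big(1-5(1-\delta)^{1/3}-u\big)F(x)\Big]\le e^{-u^2F(x)/(3M)}.$$

**Proof.** Take $\eta=1/\delta+(1-\delta)/4$ and $\varepsilon=\delta^2(1-\delta)/600$. Choose $\gamma$ small enough for Theorem 2.1 to apply with both $q=2$ and $q=\lceil(1-\delta)^{-1/3}\rceil$. The marginals are preserved because the walk is a martingale.

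First let $q=2$. The substitution $z=\sin^2(v/2)$ gives, for any $a\ge0$,

$$\int_0^1e^{-2a\arcsin\sqrt z}\,dz=\frac12\int_0^\pi e^{-av}\sin v\,dv=\frac{1+e^{-\pi a}}{2(1+a^2)} .$$

With $a^2=2(\eta-1)$, we get

$$R_0\ge\frac1{8\eta-4}-3\varepsilon\ge\frac{\delta}{8-2\delta}-3\varepsilon\ge\frac\delta8 .$$

Next use $2\arcsin\sqrt z\le\pi\sqrt z$, and substitute $z=w^2/\eta$ for $w\in[0,1]$. Since $\pi\sqrt2+1<5.5$,

$$J_1\ge\frac2\eta\int_0^1we^{-5.5w}\,dw\ge\frac{0.064}{\eta}.$$

As $\eta\le17/(16\delta)$, we have $R_1\ge0.03\,\delta-3\varepsilon\ge\delta/40$. Markov's inequality gives the first tail bound.

The two remaining assertions are trivial unless $1-\delta\le1/125$, so assume this. Then $\eta-1\le2(1-\delta)$ and $\eta\le3/2$. Let $q=\lceil(1-\delta)^{-1/3}\rceil\le2(1-\delta)^{-1/3}$. Using $e^{-s}\ge1-s$ and $\int_0^12\arcsin\sqrt z\,dz=\pi/2$,

$$R_\lambda\ge1-\frac1q-\frac\pi2\sqrt{q(\eta-1)}-\frac{\lambda\eta}2-6\varepsilon\ge1-5(1-\delta)^{1/3}-\frac{\lambda\eta}{2}.$$

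Setting $\lambda=0$ gives the bound on the expectation. Setting $\lambda=u/\eta$ and applying Markov's inequality gives the second tail bound. $\square$

For non-monotone functions, some elements must be discarded. For example, forcing two entries to stay equal is a scheme with slack $1/2$, and the cut function of that pair vanishes on all its outcomes. Discarding at random is enough.

**Theorem 2.5.** *Let $S$ be as in Theorem 2.4, and let $S'$ keep each element of $S$ independently with probability $1/2$. Then $E[f(S')]\ge\frac{\delta}{32}F(x)$ for every $f$, monotone or not.*

**Proof.** Let $\hat f$ be the monotone function of Lemma A.2, and let $\hat F$ be its extension. Then

$$E[f(S')]\ge E[\hat f(S)]\ge\frac\delta8\hat F(x)\ge\frac{\delta}{16}F(x/2)\ge\frac{\delta}{32}F(x).\qquad\square$$

### 2.4 Approximation Algorithms

We begin with $d$ knapsack constraints and a monotone $f$. Let $P$ be the cube and let $\beta\in(0,1)$. Preserve all $d$ costs while at least $d/\beta$ entries are fractional, and move freely afterwards. This scheme has slack $1-\beta$. The elements equal to $1$ when the first phase ends form a feasible set, with expected value at least $(1-5\beta^{1/3})F(x)-dM/\beta$. This recovers near-lossless rounding in the setting of [KST11] when marginal values are small, with no assumption on the costs.

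Our other applications use the following schemes. The counting arguments are those of [BF81, KLS12, Ba19], and we include them for completeness.

**Lemma 2.6.** *Let $x$ lie in the base polytope of a matroid. Let $A$ be a matrix with rows $a_r$, each of whose columns has $\ell_1$-norm at most $\Delta$, where $\Delta\ge1$.*

*(a) For $L>2\Delta$, there is a scheme with slack $\frac12-\frac\Delta L$ whose outcomes from $x$ are bases with $|a_r\cdot(1_S-x)|<L$ for all $r$. If $A$ is a $0/1$ matrix and $L$ is an integer, the error is less than $L-1$. The same holds for independent sets in place of bases.*

*(b) If $A\ge0$ and $L>\Delta$, there is a scheme with slack $\frac12(1-\frac\Delta L)$ whose outcomes from $x$ are bases with $a_r\cdot1_S<a_r\cdot x+L$ for all $r$.*

**Proof.** Let $P$ be the matroid polytope, let $y$ be the current point, and let $N$ be its set of $k$ fractional entries. Every edge of $P$ is parallel to some $e_i-e_j$, or, for independent sets, possibly to some $e_i$ [Sch03]. The direction space $Z$ of the minimal face of $y$ is spanned by edges. No coordinate in $N$ is constant on this face, since its vertices are integral. Hence $\dim Z\ge k/2$.

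In both schemes we call certain rows *active*, and let $W$ consist of the vectors of $Z$ orthogonal to all active rows. An inactive row will never become active, so every active row satisfies $a_r\cdot y=a_r\cdot x$.

(a) Row $r$ is active if $\sum_{i\in N}|a_{ri}|\ge L$. There are at most $\Delta k/L$ active rows, which gives the slack. After a row becomes inactive, each of its fractional entries changes by less than $1$, so its error is less than $L$. In the $0/1$ case there are at most $L-1$ such entries.

(b) Row $r$ is active if $\sum_{i:y_i>0}a_{ri}\ge a_r\cdot x+L$. An active row satisfies $\sum_{i\in N}a_{ri}(1-y_i)\ge L$. So no row is active at the end, which proves the guarantee. With $Y=\sum_{i\in N}y_i$, there are at most $\Delta(k-Y)/L$ active rows.

Form the graph on $N$ that joins $i$ and $j$ when $e_i-e_j\in Z$. The codimension of $Z$ in $\mathbb R^N$ is the number of its components. The sum of the entries in a component is constant on the face, so it is a positive integer. The codimension is therefore at most $\min\{Y,k/2\}$, and

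$$\dim W\ge k-\min\{Y,k/2\}-\frac\Delta L(k-Y)\ge\frac k2\Big(1-\frac\Delta L\Big).\qquad\square$$

In the next theorem, $\mathcal O$ is the optimal value subject to the *unrelaxed* constraints, which we assume to be feasible. All degree and cardinality bounds are integers.

**Theorem 2.7.** *Let $f$ be monotone and given by a value oracle, and let $\alpha=1-e^{-1}-\varepsilon$ for a fixed $\varepsilon>0$. Each of the following can be found in expected polynomial time.*

1. *Given a graph with degree bounds $b_v$: a spanning tree with degrees at most $b_v+2$ and expected value at least $\alpha\mathcal O/48$.*
2. *Given a matroid and bounds $\ell_r\le|S\cap E_r|\le u_r$, with each element in at most $\Delta$ of the sets $E_r$: a base that violates each bound by at most $2\Delta-1$ and has expected value at least $\alpha\mathcal O/(32\Delta+16)$.*
3. *Given a matroid and such bounds on disjoint groups $E_r$: an independent set with $\ell_r-1\le|S\cap E_r|\le u_r$ for all $r$ and expected value at least $\alpha\mathcal O/96$.*
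4. *Given unrelated machines, a target makespan $T$, a fixed $\zeta\in(0,1]$, and $f$ defined on machine–job pairs: a schedule of all jobs with makespan at most $(2+\zeta)T$ and expected value at least $\alpha\zeta\mathcal O/32$.*

**Proof.** In each case the linear relaxation is a matroid polytope intersected with the side constraints. The continuous greedy algorithm [CCPV11] finds a point $x$ in it with $E[F(x)]\ge\alpha\mathcal O$. Formally, we run it on the down-closure and then raise $x$. To keep the sampling error small relative to $\mathcal O$, we guess the largest singleton value in an optimal solution, set all more valuable elements to $0$, and return the best result over the guesses.

We round $x$ by Theorem 2.4, using the following schemes.

1. Use Lemma 2.6(b) for the graphic matroid, with $\Delta=2$ and $L=3$. The slack is $1/6$, and each degree is less than $b_v+3$.
2. Use Lemma 2.6(a) with $L=2\Delta+1$. The slack is $1/(4\Delta+2)$, and each error is less than $2\Delta$.
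3. Use Lemma 2.6(a) for independent sets, with $\Delta=1$ and $L=3$. The slack is $1/6$, and each bound is violated by at most $1$. A group with $u_r=0$ receives no element, so every overfull group has at least two. Order $S$, weigh each element by its marginal value over its predecessors, and delete the lightest element of each overfull group. By submodularity, at least half of the value remains.
4. Delete the pairs whose processing time exceeds $T$, and divide the other times by $T$. Use Lemma 2.6(b) for the partition matroid of the jobs, with $\Delta=1$ and $L=1+\zeta$. The slack is at least $\zeta/4$. $\square$

## 3 The Best Possible Factors

We first show that the linear dependence on the slack is necessary.

**Theorem 3.1.** *For every integer $m\ge1$ and every $\varepsilon>0$, there are a scheme with slack $\delta=1/(2m)$, a point $x$ and a coverage function $f$ such that every outcome satisfies $f(S)\le(2\delta+\varepsilon)F(x)$.*

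**Proof.** Split $U$ into $N$ blocks of size $m$, and let $P$ be the convex hull of their indicator vectors. The rule allows every direction of the current face. A point supported on $N'\ge2$ blocks has $mN'$ fractional entries, and its face has dimension $N'-1\ge N'/2$. So the slack is $1/(2m)$.

Let $f(S)$ be the number of blocks that meet $S$, and let $x=\mathbf 1/N$. Every outcome has value $1$, whereas $F(x)=N(1-(1-1/N)^m)\to m$ as $N\to\infty$. $\square$

When no constraint is ever released and the marginals must be preserved, we can determine the factor exactly. The case $\ell=1$ below includes pipage rounding for matroids.

**Theorem 3.2.** *Let $P$ be a $0/1$ polytope with at least two vertices. Let $\ell$ be the maximum of $|S\setminus T|$ over ordered pairs of adjacent vertices $1_S,1_T$. Every $x\in P$ is the mean of a distribution on the vertices under which $E[f(S)]\ge F(x)/\ell$ for all monotone $f$. For no such polytope can $1/\ell$ be replaced by a larger factor.*

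**Proof.** Let $\theta(s)=1-(1-s)^{1/\ell}$ and $\Phi(y)=F(\theta(y))$. Then $\Phi(1_S)=f(S)$ and $\Phi(x)\ge F(x/\ell)\ge F(x)/\ell$. Also, $\theta''=(\ell-1)(\theta')^2/(1-\theta)$.

Let $v$ be an edge direction. It has at most $\ell$ entries of each sign. At an interior point $y$ of a segment parallel to $v$, put $z=\theta(y)$ and $u_i=\theta'(y_i)v_i/(1-z_i)$ for $i$ in the support of $v$. The second derivative of $\Phi$ along $v$ is

$$(\ell-1)\sum_iu_i^2(1-z_i)F_i(z)-\sum_{i\ne j}u_iu_j(1-z_i)(1-z_j)|F_{ij}(z)| .$$

Pairs of opposite signs only increase this quantity. For the other pairs, use $u_iu_j\le(u_i^2+u_j^2)/2$ and $(1-z_j)|F_{ij}|\le F_i$. Each $i$ has at most $\ell-1$ partners of the same sign, so the second derivative is non-negative.

Now choose an edge direction of the minimal face of the current point. Move along it to one of the two ends of the segment in $P$, with the probabilities that preserve the mean. This does not decrease $E[\Phi]$, and we reach a vertex within $n$ moves.

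For the converse, take adjacent vertices with $|S\setminus T|=\ell$, and let $x=(1-p)1_T+p1_S$. Any distribution on the vertices with mean $x$ is supported on this edge. Let $f$ be the indicator of meeting $S\setminus T$. Its expectation is $p$, while $F(x)=1-(1-p)^\ell$. The ratio tends to $1/\ell$ as $p\to0$. $\square$

## 4 Spectrally Independent Distributions

In this section we prove an analogue of Theorem 2.1 for a distribution that is not given by a walk.

A *tilt* of a distribution $\mu$ on $2^U$ is a distribution proportional to $\mu(S)\prod_{i\in S}w_i$, for positive numbers $w_i$. We call $\mu$ *$\eta$-spectrally independent under all fields* if the covariance of $1_S$ is $\eta$-sub-isotropic under every tilt. This notion comes from the study of sampling algorithms [ALO20, AASV21]. By taking limits, the property is preserved by conditioning on the membership of any elements.

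**Theorem 4.1.** *Let $\mu$ be $\eta$-spectrally independent under all fields, where $\eta\ge1$, and let $x$ be its vector of marginals. Then $E_\mu[f(S)]\ge F(x)/(26\eta)$ for every monotone $f$.*

For integer $\eta$, no factor above $1/\eta$ is possible. Take $\eta$ elements that are all present with a small probability and all absent otherwise, and let $f(S)=\min\{1,|S|\}$.

**Proof.** We use exponential clocks, as in the analysis of the correlation gap by Calinescu et al. [CCPV07]. Give each element a clock of rate one, independent of $S\sim\mu$ and of the other clocks. Let $B_t$ be the set of elements whose clocks have rung by time $t$. Let $T_t=S\cap B_t$ and $t_0=1/(5\eta)$. We show that until time $t_0$ the other elements reveal little about whether $i\in S$.

**Claim 4.1.** *Let $\nu$ be $\mu$ conditioned on $S\cap B=T$, and suppose $0<\nu(i\in S)<1$. For $j\ne i$, define $\varphi_j^1,\varphi_j^0\in[0,\pi/2]$ by*

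$$\sin^2\varphi_j^1=\nu(j\in S\mid i\in S),\qquad\sin^2\varphi_j^0=\nu(j\in S\mid i\notin S).$$

*Then $\sum_{j\ne i}(\varphi_j^1-\varphi_j^0)^2\le\pi^2\eta/4$.*

**Proof.** Tilt $\nu$ in coordinate $i$ so that the marginal of $i$ is $s\in(0,1)$. The marginal of $j$ becomes $y_j(s)=s\sin^2\varphi_j^1+(1-s)\sin^2\varphi_j^0$, and the covariance of $i$ and $j$ is $s(1-s)y_j'(s)$. For each $j$ with $\varphi_j^1\ne\varphi_j^0$, it follows that

$$\frac{d}{ds}\arcsin\sqrt{y_j(s)}=\frac{\rho_{ij}(s)}{2\sqrt{s(1-s)}},$$

where $\rho_{ij}(s)$ is the correlation under the tilt. By (1), the vector of these angles traces a curve of Euclidean length at most $\sqrt\eta\int_0^1\frac{ds}{2\sqrt{s(1-s)}}=\frac\pi2\sqrt\eta$. $\square$

**Claim 4.2.** *If $x_i>0$, then*

$$\int_0^{t_0}E\big[f_{T_t-i}(i)\mid i\in S\big]\,dt\ \ge\ \frac14\int_0^{t_0}E\big[f_{T_t-i}(i)\big]\,dt .$$

**Proof.** We may assume $x_i<1$. Fix a level $w\ge0$. By submodularity, the family $\mathcal D=\{T\subseteq U-i:f_T(i)>w\}$ is down-closed.

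For $T\subseteq B\subseteq U-i$, let $\mu^1=\mu^1(B,T)$ and $\mu^0=\mu^0(B,T)$ be the probabilities of $S\cap B=T$ given $i\in S$ and given $i\notin S$. Summing over the subsets $T\in\mathcal D$ of $B$, define

$$d(B)=\sum_T\big(\sqrt{\mu^1}-\sqrt{\mu^0}\big)^2,\qquad r(B)=\sum_T\sqrt{\mu^1\mu^0}.$$

Let $j\notin B+i$. Every term of $d(B+j)$ is indexed by $T$ or $T+j$, for some subset $T\in\mathcal D$ of $B$. With the angles of Claim 4.1, these two terms sum to at most

$$\mu^1+\mu^0-2\sqrt{\mu^1\mu^0}\cos(\varphi_j^1-\varphi_j^0)\le\big(\sqrt{\mu^1}-\sqrt{\mu^0}\big)^2+\sqrt{\mu^1\mu^0}\,(\varphi_j^1-\varphi_j^0)^2 .$$

If $\mu^1\mu^0=0$, the same bound holds with the angle terms omitted. Claim 4.1 now gives

$$\sum_{j\notin B+i}\big(d(B+j)-d(B)\big)\le\frac{\pi^2\eta}{4}\,r(B). \tag{5}$$

Let $p_1(t)$ and $p_0(t)$ be the probabilities of $T_t-i\in\mathcal D$ given $i\in S$ and given $i\notin S$. Let $m_1,m_0$ be their integrals over $[0,t_0]$. By Cauchy–Schwarz, $E[r(B_t-i)]\le\sqrt{p_0(t)p_1(t)}$. Hence

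$$E[d(B_t-i)]=p_0(t)+p_1(t)-2E[r(B_t-i)]\ge\big(\sqrt{p_1(t)}-\sqrt{p_0(t)}\big)^2 .$$

The derivative of $E[d(B_t-i)]$ is the expectation of the left-hand side of (5), and $d(\emptyset)=0$. So for $t\le t_0$,

$$\big(\sqrt{p_1(t)}-\sqrt{p_0(t)}\big)^2\le\frac{\pi^2\eta}{4}\int_0^{t_0}\sqrt{p_0p_1}\le\frac{\pi^2\eta}4\sqrt{m_0m_1}.$$

Integrate over $t$ and apply the triangle inequality in $L^2[0,t_0]$. Since $\pi^2\eta t_0/4<1/2$, we get $(\sqrt{m_1}-\sqrt{m_0})^2\le\frac12\sqrt{m_0m_1}$. This implies $m_0\le4m_1$, and therefore $x_im_1+(1-x_i)m_0\le4m_1$. Integrating over the level $w$ proves the claim. $\square$

Every set $T$ satisfies $F(x)\le f(T)+\sum_ix_if_{T-i}(i)$, by monotonicity and submodularity. The clock of $i$ rings at time $t$ with density $e^{-t}$, which is at least $4/5$ on $[0,t_0]$. By Claim 4.2,

$$\begin{aligned}E[f(S)]&\ge\sum_ix_i\int_0^{t_0}e^{-t}\,E\big[f_{T_t-i}(i)\mid i\in S\big]\,dt\\&\ge\frac15\int_0^{t_0}\big(F(x)-E[f(T_t)]\big)\,dt\ \ge\ \frac{F(x)-E[f(S)]}{25\eta}.\end{aligned}$$

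Thus $E[f(S)]\ge F(x)/(25\eta+1)\ge F(x)/(26\eta)$. $\square$

## 5 Discussion

We have shown that, in the worst case and up to a constant factor, the slack of an iterated rounding scheme determines how much of the extension by expectation survives the rounding. To apply such a scheme to a monotone submodular objective, it is enough to count its constraints.

Several questions remain open. We do not know the best constant between $\delta/8$ and $2\delta$, or whether the exponent $1/3$ is necessary as $\delta\to1$. The constants in Theorem 2.7 are small and probably far from optimal. Our method also needs slack, so it does not reach the degree bound $b_v+1$ of Singh and Lau [SL07]. Is a constant factor possible with that bound? Finally, does Theorem 4.1 hold if spectral independence is assumed only under conditioning, rather than under all tilts?

## A Basic Properties of the Extension by Expectation

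**Lemma A.1.** *The function $F$ is concave along non-negative directions, and $F(tz)\ge tF(z)$ for $t\in[0,1]$. If $f$ is monotone, then $0\le F_i\le f_\emptyset(i)$, and*

$$(1-z_j)|F_{ij}(z)|\le F_i(z),\qquad(1-z_j)(1-z_l)|F_{ijl}(z)|\le F_i(z).$$

**Proof.** Since $F$ is multilinear, derivatives with a repeated index vanish. Submodularity gives $F_{ij}\le0$. This proves concavity along non-negative directions, and $F(0)\ge0$ then gives $F(tz)\ge tF(z)$.

For monotone $f$, the derivative $F_i$ is an average of marginal values of $i$, so it lies in $[0,f_\emptyset(i)]$. Raising $z_j$ to $1$ decreases $F_i$ by $(1-z_j)|F_{ij}|$ and leaves it non-negative. This proves the first inequality.

For the second, let $p_{ab}$ be the value of $F_i$ at $(z_j,z_l)=(a,b)\in\{0,1\}^2$. Then $F_{ijl}=(p_{00}-p_{01})-(p_{10}-p_{11})$ is a difference of two numbers in $[0,p_{00}]$. Moreover, $F_i(z)\ge(1-z_j)(1-z_l)p_{00}$. $\square$

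The next lemma uses the random-half sampling of Feige, Mirrokni and Vondrák [FMV11].

**Lemma A.2.** *For every $f$, there is a non-negative monotone submodular function $\hat f$ such that $\frac12F(\frac121_T)\le\hat f(T)\le F(\frac121_T)$ for all $T\subseteq U$.*

**Proof.** The function $\tilde f(T)=F(\frac121_T)$ is an average of the submodular functions $T\mapsto f(T\cap R)$, so it is submodular. Define $\hat f(T)=\min_{T'\supseteq T}\tilde f(T')$. This function is non-negative, monotone and at most $\tilde f$. If $S'$ and $T'$ attain the minima for $S$ and $T$, then

$$\hat f(S)+\hat f(T)\ge\tilde f(S'\cup T')+\tilde f(S'\cap T')\ge\hat f(S\cup T)+\hat f(S\cap T),$$

so $\hat f$ is submodular.

For $T'\supseteq T$, the point $\frac121_{T'}$ is the midpoint of $\frac121_T$ and $\frac121_T+1_{T'\setminus T}$. By Lemma A.1 and non-negativity, $\tilde f(T')\ge\frac12\tilde f(T)$. $\square$
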